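# DETECTION OF A CHANGE SURFACE IN A REGRESSION DERIVATIVE: THE CRITICAL DIMENSION FOR LOCAL FITS

Claude

*Autonomous unpublished manuscript*

## Summary

A regression function of $d\ge2$ random covariates may have a jump in its $\nu$th derivative, $\nu\ge1$, across an unknown Lipschitz graph. This paper asks how small the $L^2$ norm of the jump can be if the change is still to be detected. The errors have arbitrary distributions with bounded variance, and the design density is bounded below and as smooth as the two pieces of the regression function. When the pieces have Lipschitz $\nu$th derivatives, the exponent of the minimax detection rate is found for every $\nu$ and $d$. One-sided local fits attain it if and only if $d\le4\nu+5$. In higher dimensions it is attained by a U-statistic of order at least four, built from thin tilted windows. In the same model, the paper finds the exponent of the smallest jump at which the surface can be located to a given accuracy coarser than the usual bandwidth. For pieces of higher integer smoothness, an explicit inequality decides whether local fits are optimal, and the exponent is found in all but finitely many cases for each $\nu$.

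*Key words:* kink surface; minimax test; moment matching; one-sided kernel; random design; U-statistic.

## 1. Introduction

Non-parametric methods usually look for a change in a regression function by comparing two local fits, one on each side of a candidate point. With several covariates, the change point becomes a surface, and each part of that surface carries some evidence of the change. It is then natural to ask whether evidence that is too weak at every single point can be pooled. There are two obstacles: the surface is unknown, and a smooth regression function can imitate a weak change in many places at once.

For one covariate, Müller (1992) and Loader (1996) studied estimators based on one-sided fits. Huh & Park (2004) treated a jump in the $\nu$th derivative with random design and general errors, assuming that this derivative is Lipschitz on each side of the jump. Optimal rates of location were obtained by Neumann (1997) and Goldenshluger, Tsybakov & Zeevi (2006); see also Cheng & Raimondo (2008) and Bengs & Holzmann (2019). For several covariates, Korostelev & Tsybakov (1993) developed the minimax theory of edges with fixed contrast. Arias-Castro *et al.* (2008) and Chatterjee & Zeitouni (2018) studied the detection of a faint path of unknown shape in the plane, against a known background.

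In this paper we take the model of Huh & Park with $\nu\ge1$, and let the change point be a Lipschitz function of $d-1$ further covariates. The jump may vary along the surface and is measured in $L^2$. The errors need only a bounded conditional variance. The design density is unknown, bounded below, and as smooth as the pieces. We show that the smallest detectable jump is $n^{-\kappa+o(1)}$, where

$$
\frac1\kappa=2\nu+2+d-\sup_{j=2,4,6,\dots}\frac{j(d-4\nu-5)-2(d-1)}{2j(j-1)}. \tag{1}
$$

Local fits give the exponent $1/(2\nu+2+d)$. Thus no method of pooling improves their exponent when $d\le4\nu+5$. When $d>4\nu+5$ they are suboptimal, and a U-statistic whose order is the maximizing $j$ attains (1). That order is never two. The gain comes from a feature of changes in derivatives: continuity of the lower derivatives forces the surface to be smoother than was assumed. We also treat the location of the surface, and smoother pieces. To our knowledge, these detection thresholds have not been obtained before.

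Several ingredients have earlier sources. Unbiased estimation of even powers, and lower bounds by moment matching, appear in Lepski, Nemirovski & Spokoiny (1999); Kania *et al.* (2025) give a recent account for testing. Carpentier (2015) tests smoothness with quadratic statistics. Our windows have the parabolic shape of the curvelets of Candès & Donoho (2004) and the strips of Arias-Castro, Donoho & Huo (2006). Starck, Aghanim & Forni (2004) used the kurtosis of curvelet coefficients to look for line-like features. Our bound on a random oscillatory integral starts from the moment method of Kahane (1985). Chatterjee & Zeitouni (2018) used an induction over scales to build a test, whereas ours builds least favourable priors.

Section 2 gives the model and the statistics, and Section 3 states the results. Section 4 evaluates the exponents in examples. The proofs are in Section 5.

## 2. Change surface model and the statistics

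We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X$ has density $f$ on $[0,1]^d$ and $d\ge2$. Let $m(x)=\mathrm E(Y\mid X=x)$. Put $D=d-1$ and write $x=(u,z)$ with $u\in\mathbb R^D$. Fix integers $s>\nu\ge1$ and a constant $L\ge1$, and let

$$
\sigma=s-\nu,\qquad \gamma=\sigma+1,\qquad Q=[\tfrac14,\tfrac34].
$$

Let $\mathcal H(L)$ be the class of functions on $[0,1]^d$ whose weak partial derivatives of orders $0,\dots,s$ are bounded by $L$. The case $s=\nu+1$ corresponds to the smoothness assumed by Huh & Park (2004).

**Assumption A1.** *There are $m_\pm\in\mathcal H(L)$ and an $L$-Lipschitz function $\tau\colon[0,1]^D\to Q$ such that $m=m_-$ for $z<\tau(u)$ and $m=m_+$ for $z\ge\tau(u)$. On the graph of $\tau$, $\partial_z^lm_+=\partial_z^lm_-$ for $0\le l<\nu$.*

**Assumption A2.** *$f\in\mathcal H(L)$ and $f\ge1/L$.*

**Assumption A3.** *$\operatorname{var}(Y\mid X=x)\le L$ for all $x$.*

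The jump and its size are

$$
\Delta(u)=\partial_z^\nu(m_+-m_-)(u,\tau(u)),\qquad \|\Delta\|^2=\int_{Q^D}\Delta(u)^2\,du .
$$

Under A2 and A3, we test the hypothesis $m\in\mathcal H(L)$ against the alternative that A1 holds with $\|\Delta\|\ge n^{-a}$, where $a>0$. The risk of a test is the sum of its two maximal error probabilities. Let $\mathcal R_n(a)$ be the infimum of this risk over all tests. Procedures may depend on $\nu,s,L$ and $a$.

Our statistics estimate jumps of $r=mf$, which has the same change surface as $m$. The first compares one-sided fits. For each multi-index $\alpha$ with $|\alpha|<s$, choose smooth kernels $K_\alpha^\pm$ supported in $\{|u|\le1,\ 2L+2\le\pm z\le2L+3\}$ such that $\int K_\alpha^\pm p=\partial^\alpha p(0)$ for all polynomials $p$ of degree less than $s$. These are the moment conditions satisfied by the equivalent kernels of a local polynomial fit. Let $h_n=(\log^2n/n)^{1/(2s+d)}$.

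Split the sample into $\lceil\log^2n\rceil$ equal groups, discarding any remainder. Within each group, average

$$
h_n^{-d-|\alpha|}(K_\alpha^+-K_\alpha^-)\Big(\frac{X_i-x}{h_n}\Big)Y_i ,
$$

and take the median over groups. The *local scan* rejects if some median exceeds $C_1h_n^{s-|\alpha|}$ in absolute value. Here $C_1$ is a large constant and $x$ runs over a grid in $Q^d$ of mesh $h_n/d$.

The second statistic pools contrasts. Let $K^+$ be smooth and supported in $[1,2]$, with $\int t^lK^+(t)\,dt=\nu!\,\mathrm I(l=\nu)$ for $0\le l\le s+d$. Put $K(t)=K^+(t)-(-1)^\nu K^+(-t)$. Let $K_*$ be smooth and supported in the unit ball of $\mathbb R^D$, with integral one and vanishing moments of orders $1,\dots,s$. A *window* $w=(u_0,z_0,p)$ consists of a centre and a polynomial $p$ with $p(0)=0$. For a width $b$ and a thickness $h$, define

$$
\psi_w(u,z)=\frac1{b^Dh^{\nu+1}}K_*\Big(\frac{u-u_0}b\Big)K\Big(\frac{z-z_0-p(u-u_0)}h\Big),\qquad \Delta_w=\mathrm E\big(\psi_w(X)Y\big).
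$$

Let $\mu$ be the product of Lebesgue measure on a box $\mathcal B\subset[\frac15,\frac45]^d$ of centres and a probability distribution for $p$. We speak of *tilted windows* when $p(u)=v\cdot u$ with $v$ uniform on the ball $|v|\le L+1$. For even $j$, let

$$
U_j=\frac{(n-j)!}{n!}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}\int\prod_{k=1}^j\psi_w(X_{i_k})Y_{i_k}\,d\mu(w). \tag{2}
$$

The corresponding test rejects for large values of $U_j$.

## 3. Asymptotic properties

Define $\theta=2\nu+1+D/\gamma$ and $\Lambda=\sigma(d-2)-\theta$. For even $j\ge2$, let

$$
\theta_j=\frac{j\theta+d-2D/\gamma}{\sigma j-1},\qquad
e_j=\frac{d-2-\theta_j}{j}=\frac{j\Lambda-2D\sigma/\gamma}{j(\sigma j-1)},\qquad e^*=\sup_j e_j. \tag{3}
$$

Since $e_j\to0$, we have $0\le e^*<d/2$. Also, $e^*>0$ if and only if $\Lambda>0$. When $s=\nu+1$, we have $\Lambda=(d-4\nu-5)/2$, and (1) reads $\kappa=1/(2s+d-e^*)$.

**Theorem 1.** *In the testing problem of Section 2, let $s=\nu+1$ and let $\kappa$ be given by (1). Then $\mathcal R_n(a)\to0$ for $a<\kappa$, and $\mathcal R_n(a)\to1$ for $a>\kappa$.*

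(i) *If $d\le4\nu+5$, then $\kappa=1/(2s+d)$, and the risk of the local scan tends to zero for every $a<\kappa$.*

(ii) *If $d>4\nu+5$, then $\kappa>1/(2s+d)$ and the supremum in (1) is attained at some $j\ge4$. For every $a<\kappa$, a test based on this $U_j$ with tilted windows has risk tending to zero.*

The following heuristic explains the role of $j$. Suppose that the jump is of order $H$. The function $\partial_z^{\nu-1}(m_+-m_-)$ vanishes on the surface, has gradient of order $H$ there, and has bounded second derivatives. So the surface has curvature $O(1/H)$, and fits in a tilted window of thickness $h$ and width $\sqrt{hH}$. Such a window has a contrast of order $H$. A smooth function can produce contrasts of order $h$ only, but in $1/h$ times as many windows. Sums of $j$th powers therefore separate the hypotheses when $H^j\gg h^{j-1}$. A small $j$ forces thin and noisy windows, while a large $j$ gives up the benefit of averaging. The number $e_j$ records the balance.

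The next theorem allows smoother pieces.

**Theorem 2.** *In the testing problem of Section 2, let $s>\nu$ be any integer.*

(i) *$\mathcal R_n(a)\to1$ for $a>\sigma/(2s+d-e^*)$.*

(ii) *The risk of the local scan tends to zero for $a<\sigma/(2s+d)$. There is an $a>\sigma/(2s+d)$ with $\mathcal R_n(a)\to0$ if and only if*

$$
(d-2)(s-\nu)>2\nu+1+\frac{d-1}{s-\nu+1}. \tag{4}
$$

(iii) *If $\Lambda\ge D(6\sigma-1)/(4\gamma)$, the bound in (i) equals $(2\sigma-1)/(4s+d)$, and $\mathcal R_n(a)\to0$ for all smaller $a$.*

We now turn to location. The surface need not be identifiable where the jump vanishes, so we count errors only where the jump is large enough. For fixed $t\in(0,\frac1{16}]$, let

$$
\mathcal L_n(a,\lambda)=\inf_{\hat\tau}\ \sup\ \mathrm E\Big(\operatorname{Leb}\big\{u\in Q^D\colon|\Delta(u)|\ge n^{-a},\ |\hat\tau(u)-\tau(u)|>tn^{-\lambda}\big\}\Big),
$$

where the supremum is over all models satisfying A1–A3.

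**Theorem 3.** *Let $s=\nu+1$ and $0\le\lambda<1/(2s+d)$, and put $\kappa(\lambda)=\lambda+\kappa\big(1-(2s+d)\lambda\big)$. Then $\mathcal L_n(a,\lambda)\to0$ for $a<\kappa(\lambda)$, and $\liminf\mathcal L_n(a,\lambda)>0$ for $a>\kappa(\lambda)$.*

**Remark 1.** If $d\le4\nu+5$, then $\kappa(\lambda)=1/(2s+d)$ for all $\lambda$. Location therefore fails abruptly as $a$ passes this value. If $d>4\nu+5$, it deteriorates gradually: for $1/(2s+d)<a<\kappa$, the exponent of the best accuracy is $(\kappa-a)/(\kappa(2s+d)-1)$.

**Remark 2.** The theorems identify exponents, and do not resolve factors $n^{o(1)}$. The lower bounds use a uniform design, binary responses, and jumps that change sign and vanish on part of the surface. We do not claim them for narrower models, such as known normal errors or jumps of one sign.

**Remark 3.** The exact exponent remains open when $\sigma\ge2$ and $0<\Lambda<D(6\sigma-1)/(4\gamma)$. These inequalities imply $d\ge3$ and $(d-2)(\sigma-\frac32)<2\nu+\frac52$, so they leave finitely many pairs $(s,d)$ for each $\nu$. We expect these cases to involve degenerate tangencies of the kind studied by Berry (1977).

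## 4. Numerical values

Table 1 evaluates (1) for a jump in the first derivative. Just above the critical dimension, the optimal order is high and the gain is small. Both change steadily as $d$ grows.

TABLE 1. *Optimal order $j$ and reciprocal exponents for $\nu=1$, $s=2$.*

| $d$ | $2$ to $9$ | $10$ | $11$ | $15$ | $20$ | $50$ |
|---|---|---|---|---|---|---|
| $j$ | local scan | 36 | 20 | 8 | 6 | 4 |
| $2s+d$ | $d+4$ | 14 | 15 | 19 | 24 | 54 |
| $1/\kappa$ | $d+4$ | $14-\frac1{140}$ | $15-\frac1{38}$ | $19-\frac5{28}$ | $24-\frac7{15}$ | $54-\frac{11}4$ |

With smoother pieces, local fits cease to be optimal in low dimensions. For $\nu=1$, condition (4) holds from $d=5$ when $s=3$, from $d=4$ when $s=4$, and from $d=3$ when $s\ge5$. It never holds for $d=2$. For $\nu=1$, the pairs $(s,d)$ left open in Remark 3 are $(3,5)$, $(3,6)$, $(3,7)$, $(4,4)$, $(5,3)$ and $(6,3)$.

## 5. Proofs

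The positive constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$ or on the particular model. Lemmas 1–3 concern the tests, and Lemmas 4–8 construct the priors.

### 5.1. The tests

Put $F=(m_+-m_-)f$. Under A1 and A2, $\partial_z^lF$ vanishes on the graph for $l<\nu$. Hence $J(u)=\partial_z^\nu F(u,\tau(u))$ equals $f(u,\tau(u))\Delta(u)$, and $|J|\asymp|\Delta|$.

Taylor expansion in $z$ gives two facts. If $m$ agrees with a member of $\mathcal H(L)$ on the set $\{|u-u_0|\le b,\ |z-z_0-p(u-u_0)|\le2h\}$, then

$$
\Delta_w=O(h^\sigma). \tag{5}
$$

If $|\tau(u)-z_0-p(u-u_0)|<h$ for $|u-u_0|\le b$, then

$$
\Delta_w=b^{-D}\int K_*\Big(\frac{u-u_0}b\Big)\,\partial_z^\nu F\big(u,z_0+p(u-u_0)\big)\,du+O(h^\sigma). \tag{6}
$$

**Lemma 1.** *For suitable $C_1$ and $C_2$, the size of the local scan tends to zero. Its power tends to one uniformly over the models satisfying A1–A3 that violate*

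$$
|\partial^\alpha F(u,\tau(u))|\le C_2h_n^{s-|\alpha|}\qquad(u\in Q^D,\ |\alpha|<s). \tag{7}
$$

**Proof.** Each group average has variance $O(h_n^{2(s-|\alpha|)})$. By the inequalities of Chebyshev and Hoeffding, the median is within $Ch_n^{s-|\alpha|}$ of the mean, except with probability $\exp(-c\log^2n)$. So this holds simultaneously over the grid with probability tending to one.

Under the hypothesis, the mean is $O(h_n^{s-|\alpha|})$. Under A1, at a point $x$ within $h_n$ of the graph, it is $\partial^\alpha F(x)+O(h_n^{s-|\alpha|})$. If the scan accepts, Taylor expansion of $F$ about these grid points yields (7). ∎

**Lemma 2.** *Let $S=\int\Delta_w^j\,d\mu$ and*

$$
\omega=(nb^Dh^{2\nu+1})^{-j/2}\big(|\mathcal B|\,hb^D\big)^{1/2}.
$$

*For tilted windows, $hb^D$ may be replaced by $h^d$. Then $\mathrm E(U_j)=S$ and*

$$
\operatorname{var}(U_j)^{1/2}\lesssim\sum_{l=1}^jS^{1-l/j}\omega^{l/j}.
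$$

*Consequently, if $S_1/(S_0+\omega)\to\infty$, the test $U_j>S_1/2$ distinguishes $S\le S_0$ from $S\ge S_1$ with error probabilities tending uniformly to zero.*

**Proof.** We have $\|\psi_w\|_2^2\le V$ with $V\asymp b^{-D}h^{-2\nu-1}$. For fixed $p$, $\langle g,\psi_w\rangle$ is a convolution as a function of the centre. Since $\|\psi_w\|_1\lesssim h^{-\nu}$,

$$
\int\langle g,\psi_w\rangle^2\,d\mu\le B\|g\|_2^2 \tag{8}
$$

with $B\asymp h^{-2\nu}$.

For a tilted window, the Fourier transform at $(y,t)\in\mathbb R^D\times\mathbb R$ has modulus $h^{-\nu}|\hat K(ht)\hat K_*(b(y+tv))|$. Its mean square over $v$ is at most $Ch^{-2\nu}|\hat K(ht)|^2(b|t|)^{-D}$. The vanishing moments of $K$ give $|\hat K(t)|^2\lesssim|t|^D$. By Plancherel's theorem, (8) then holds with $B\asymp h^{-2\nu}(h/b)^D$. In both cases $\omega\asymp(V/n)^{j/2}(|\mathcal B|B/V)^{1/2}$.

Unbiasedness is immediate. Since $\mathrm E(Y^2\mid X=x)f(x)$ is bounded, the variance formula of Hoeffding (1948) gives

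$$
\operatorname{var}(U_j)\lesssim\sum_{l=1}^jn^{-l}\Big\|\int\Delta_w^{j-l}\psi_w^{\otimes l}\,d\mu\Big\|_2^2 .
$$

Let $G$ be a function of $l$ points with $\|G\|_2=1$, and put $y_w=V^{-l/2}\langle G,\psi_w^{\otimes l}\rangle$. Then $|y_w|\le1$. Applying (8) in one argument and the Cauchy–Schwarz inequality in the others gives $\int y_w^2\,d\mu\le B/V$. Hence

$$
\int|y_w|^{j/l}d\mu\le\int|y_w|\,d\mu\le(|\mathcal B|B/V)^{1/2}.
$$

By Hölder's inequality and duality, the $l$th norm above is at most $V^{l/2}S^{1-l/j}(|\mathcal B|B/V)^{l/(2j)}$. This proves the variance bound. The last assertion follows from Chebyshev's inequality. ∎

**Lemma 3.** *Let $s=\nu+1$, $0\le\lambda<1/(2s+d)$ and $\delta=n^{-\lambda}$. Let the sides of $\mathcal B$ be of order $\delta$, and suppose that*

$$
0<(a-\lambda)(2s+d-e_j)<1-(2s+d)\lambda. \tag{9}
$$

*Under A2 and A3, a test based on $U_j$ with tilted windows distinguishes the following cases, with error probabilities tending uniformly to zero.*

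(a) *$m$ agrees with a member of $\mathcal H(L)$ on the $n^{-a}$-neighbourhood of $\mathcal B$.*

(b) *A1 holds, and there is a set $\mathcal U$ on which $|\Delta|\ge n^{-a}/2$, with $\int_{\mathcal U}\Delta^2\ge\delta^Dn^{-2a}/\log n$, such that $(u,z)\in\mathcal B$ whenever $u\in\mathcal U$ and $|z-\tau(u)|\le n^{-a}$.*

*This remains true if the test uses only a number of observations of order $n/\log^2n$.*

**Proof.** Put

$$
H=n^{-a}/\delta,\qquad \rho=H^{1/(j-1)}/\log^2n,\qquad h=\rho n^{-a},\qquad b=c\rho^{1/2}n^{-a},
$$

with $c$ small. The windows have diameter $o(n^{-a})$, and $n^{-a}=o(\delta)$.

Consider (a). We can write $K=K_0^{(s)}$, where $K_0$ is supported in $[-2,2]$ and has vanishing moments up to order $d$. Let $\psi_w^0$ be the window formed with $K_0$. Integration by parts gives $\Delta_w=\pm h^s\langle\partial_z^sr,\psi_w^0\rangle$. The bound (8) for tilted windows also holds for $\psi_w^0$. Apply it to the restriction of $\partial_z^sr$ to the neighbourhood of $\mathcal B$. This gives $\int\Delta_w^2\,d\mu\lesssim h^2(h/b)^D\delta^d$, and then (5) gives

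$$
S\le S_0:=Ch^j(h/b)^D\delta^d .
$$

Consider (b), and let $u_0\in\mathcal U$. The function $\partial_z^{\nu-1}F$ has a Lipschitz gradient and vanishes on the graph. Expand it about $(u_0,\tau(u_0))$ and divide by $J(u_0)$. For some vector $v_0$, we obtain

$$
|\tau(u)-\tau(u_0)-v_0\cdot(u-u_0)|\le Cn^a|u-u_0|^2 .
$$

Necessarily $|v_0|\le L$. For small $c$, the right side is at most $h/4$ when $|u-u_0|\le b$. Thus (6) applies if $|z_0-\tau(u_0)|\le h/4$ and $|v-v_0|\le h/(4b)$. It gives $\Delta_w=J(u_0)+O(b)$, so $|\Delta_w|\ge|J(u_0)|/2$ for large $n$. Therefore

$$
S\ge S_1:=c'h(h/b)^D\delta^Dn^{-aj}/\log n .
$$

Now $S_1/S_0\asymp H\rho^{1-j}/\log n\to\infty$. Since $\theta_j=(1+j\theta)/(j-1)$ here, $(S_1/\omega)^2$ equals, up to constants and powers of $\log n$,

$$
H^{2-d}\rho^{1+j\theta}\big(n(\delta H)^{2s+d}\big)^j,\quad\text{and hence}\quad\big(n\delta^{2s+d}H^{2s+d-e_j}\big)^j .
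$$

By (9) this is a positive power of $n$. Lemma 2 applies, also with the reduced sample size. ∎

### 5.2. The priors

Take $f=1$ and $\Pr(Y=\pm1\mid X=x)=(1\pm m(x))/2$. We may give the statistician a Poisson process on $[0,1]^d\times\{-1,1\}$ with intensity $n(1+ym(x))$. With probability tending to one it has at least $n$ points, from which the original sample can be drawn. Observations in disjoint regions are now independent given $m$.

Fix $0\le\lambda<1/(2s+d)$ and $e\in(e^*,2s+d)$. Put $\delta=n^{-\lambda}$, and define $H\to0$ and $A$ by

$$
A=n(\delta H)^{2s+d}=H^e. \tag{10}
$$

Fix $\eta\in(0,\frac1{10})$ and a small $\varepsilon>0$. Multiplicative constants may depend on both. The constants in exponents written $O(\varepsilon)$ depend on neither.

A *cell* is a cube $x_0+\delta H[0,1]^d$. For a function $g$ on the unit cube with $|g|\le1$, let $P_g$ be the law of the data in the cell when $m(x)=(\delta H)^sg((x-x_0)/(\delta H))$. For a signed measure $\Xi$, let $\|\Xi\|_P$ be the $L^2(P)$ norm of $d\Xi/dP$. The likelihood ratios of $P_g$ and $P_{g'}$ have inner product $\exp(2A\langle g,g'\rangle)$ in $L^2(P_0)$. So, for a finite signed measure $\pi$ on such functions,

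$$
\Big\|\int P_g\,d\pi(g)\Big\|_{P_0}^2=\sum_{j\ge0}\frac{(2A)^j}{j!}\Big\|\int g^{\otimes j}\,d\pi(g)\Big\|_2^2. \tag{11}
$$

We first construct a random surface. Let $\vartheta_0$ be smooth and supported in $(-1,1)^D$, with $\sum_{y\in\mathbb Z^D}\vartheta_0(u-y)=1$. For $1\le\iota\le D$, let $\vartheta_\iota$ be $\vartheta_0$ times the $\iota$th coordinate. Define

$$
\varphi_l(u)=c\sum_{i=0}^l2^{-i(\gamma+\varepsilon)}\sum_{y\in\mathbb Z^D}\sum_{\iota=0}^D\xi_{i,y,\iota}\,\vartheta_\iota(2^iu-y),\qquad\varphi=\lim_l\varphi_l .
$$

The $\xi$'s are independent, with a common $C^\infty$ density supported in $[-1,1]$. Choose $c$ so that $|\varphi|\le\eta/2$ and $\varphi$ is 1-Lipschitz. For every realization,

$$
|\partial^\alpha\varphi_l|\lesssim1+2^{l(|\alpha|-\gamma-\varepsilon)},\qquad\text{and}\qquad|\partial^\alpha(\varphi-\varphi_l)|\lesssim2^{l(|\alpha|-\gamma-\varepsilon)}\ \text{ if }|\alpha|\le\gamma. \tag{12}
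$$

Let $G(z)=\sum_{k\ne0}(2\pi\mathrm ik)^{-\nu-1}\exp(2\pi\mathrm ikz)$. This function is a polynomial between consecutive integers. Its derivatives of order less than $\nu$ are continuous, and $G^{(\nu)}$ has unit jumps at the integers. Let $\Psi$ be smooth, even and supported in $\frac12<|t|<2$, with $\sum_{l\ge0}\Psi(2^{-l}t)=1$ for $|t|\ge1$. Define $G_l$ by multiplying the $k$th Fourier coefficient of $G$ by $\Psi(2^{-l}k)$, and put

$$
g_*(u,z)=\sum_{l\ge0}G_l\big(z-\varphi_l(u)\big).
$$

**Lemma 4.** *Off the set $\{z-\varphi(u)\in\mathbb Z\}$, the derivatives of $g_*$ up to order $s$ are bounded by a non-random constant. The functions $\partial_z^ig_*$, $i<\nu$, are continuous, and $\partial_z^\nu g_*$ has a unit jump across this set.*

**Proof.** We have $|G_l^{(i)}|\lesssim2^{l(i-\nu)}$. Since $\Psi$ is smooth, $\sum_lG_l^{(i)}$ converges to $G^{(i)}$ locally uniformly off $\mathbb Z$. A derivative of $G_l(z-\varphi_l)$ of order at most $s$ is a sum of terms

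$$
G_l^{(i)}(z-\varphi_l)\prod_{k=1}^i\partial^{\alpha_k}(z-\varphi_l),\qquad|\alpha_k|\ge1,\quad\sum_k|\alpha_k|\le s .
$$

If $i<\nu$, (12) bounds the product by $C2^{l(\nu-i-\varepsilon)}$, so the term is $O(2^{-l\varepsilon})$.

If $i\ge\nu$, then $|\alpha_k|\le s-i+1\le\gamma$ and $i+1-\nu\le\gamma$. By (12), replacing $\varphi_l$ by $\varphi$ throughout changes the term by $O(2^{-l\varepsilon})$. After this replacement, the sum over $l$ is $G^{(i)}(z-\varphi)\prod_k\partial^{\alpha_k}(z-\varphi)$, which is bounded.

Finally, the $z$-derivatives of $G_l(z-\varphi_l)-G_l(z-\varphi)$ up to order $\nu$ are $O(2^{l(1-\gamma)})$. Hence those of $g_*-G(z-\varphi)$ are continuous. ∎

The Fourier series in $z$ is $g_*=\sum_{k\ne0}g_k$, where

$$
g_k(u,z)=(2\pi\mathrm ik)^{-\nu-1}\sum_l\Psi(2^{-l}k)\exp\big(2\pi\mathrm ik(z-\varphi_l(u))\big).
$$

At most two values of $l$ contribute, both with $2^l\asymp|k|$. By (12), the derivatives of $g_k$ up to order $s$ are $O(|k|^{\sigma-1})$.

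**Lemma 5.** *Let $g_k'$ be an independent copy of $g_k$, and take inner products on $[0,1]^d$. For even $j$,*

$$
\mathrm E\big(|\langle g_k,g_k'\rangle|^j\big)\lesssim|k|^{-j(2\nu+2)-D-(j-2)D/\gamma+O(\varepsilon)}.
$$

**Proof.** We may assume that $|k|$ is large. Put $b=|k|^{-(1-2\varepsilon)/\gamma}$. After expanding the $j$th power, it suffices to show that, for $2^l\asymp|k|$,

$$
\int_{[0,1]^{Dj}}\Big|\mathrm E\exp\Big(2\pi\mathrm ik\sum_{i=1}^j(-1)^i\varphi_l(u_i)\Big)\Big|\,du_1\cdots du_j\lesssim b^{\gamma D+(j-2)D}\log^j|k|. \tag{13}
$$

The expectation is a product of characteristic functions of the $\xi$'s. Consider the condition

$$
\Big|\sum_i(-1)^i\vartheta_\iota(u_i/t-y)\Big|\le(b/t)^\gamma\quad\text{for all }y,\ \iota\text{ and dyadic }t\in[b,1]. \tag{14}
$$

All these scales occur in $\varphi_l$, since $b\ge|k|^{-1/2}$. If (14) fails, one characteristic function has an argument of modulus at least $c|k|^\varepsilon$. The integrand then decays faster than any power of $|k|$. It remains to bound the volume of the set (14).

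Form the minimal spanning tree of $u_1,\dots,u_j$, ignoring the null set on which distances are tied. Call an edge *long* if its length exceeds $C_3b$, where $C_3$ is a large constant. For a set $I$ of points, call $\sum_I(-1)^i$ its *charge* and $\sum_I(-1)^iu_i$ its *dipole*.

Take a long edge of length $\rho$, delete all edges of length at least $\rho$, and let $I$ be the component of either endpoint. Then $I$ has diameter at most $j\rho$, and distance at least $\rho$ from the other points. Choose a dyadic $t$ with $\rho/4<t\sqrt D\le\rho/2$. Boundedly many of the functions $\vartheta_0(\cdot/t-y)$ are non-zero somewhere on $I$. They sum to one on $I$ and vanish at the other points.

Summing (14) over these $y$ bounds the charge of $I$ by $C(b/t)^\gamma<1$, so the charge is zero. Next fix $u_*\in I$, and write $u_i-u_*=t(u_i/t-y)+(ty-u_*)$. Then (14) bounds the dipole of $I$ by $Ct(b/t)^\gamma\lesssim b^2/\rho$. The same calculation with $t=1$ bounds the dipole of the whole set by $Cb^\gamma$.

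Deleting all long edges leaves $N$ clusters, say. Each has charge zero: this is clear if $N=1$, and otherwise a cluster is a set $I$ for its shortest adjacent long edge. So each cluster has at least two points, and its tree has a leaf.

Use $u_1$ and the $j-1$ edge vectors as coordinates. In each cluster, replace the vector of one edge at a leaf by the dipole of the cluster. That dipole is a combination of the cluster's edge vectors in which the replaced vector has coefficient $\pm1$. Next replace the $N$ cluster dipoles by the dipole of the whole set, together with the dipole of one set $I$ for each long edge. This change is also invertible, as one sees by deleting the long edges in decreasing order of length.

Fix the labelled tree, its long edges, their order, and their lengths $\rho_1,\dots,\rho_{N-1}$ up to factors of two. There are $O(\log^j|k|)$ choices, and only boundedly many coordinate changes occur. The coordinates still include $j-2N$ short edge vectors. So each choice contributes a volume of at most

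$$
C\Big(\prod_i\rho_i^D\Big)\,b^{(j-2N)D}\,b^{\gamma D}\prod_i(b^2/\rho_i)^D=Cb^{\gamma D+(j-2)D}.
$$

This proves (13). ∎

Let $c_0\in(0,1)$ be a constant depending only on $d$ and $s$, to be fixed below. Let $\chi$ be a smooth cut-off supported in $[\eta,1-\eta]^d$ and equal to one on $[2\eta,1-2\eta]^d$. With an independent random sign and an independent $\zeta$ uniform on $[0,1]$, put

$$
g(u,z)=\pm c_1\chi(u,z)\,g_*(u,z-\zeta),\qquad T_0=\mathrm E(P_g).
$$

The singular set of $g$ lies in the graph of $\varphi+\zeta$. Choose $c_1$ so that, off this set, the derivatives of $g$ up to order $s$ are at most $c_0$. Let $\mathcal G$ be the class of smooth functions supported in $[\eta,1-\eta]^d$ that obey these bounds everywhere. Let $\mathcal N_0$ be the set of mixtures of the corresponding cell laws.

We need a measure of how well a law is imitated by a convex set $\mathcal N$ of laws. Let $P\in\mathcal N$ and $0<q\le1$. Say that $(T,P)$ has *$q$-size at most $Z$* relative to $\mathcal N$ if there is a finite decomposition

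$$
T-P=\sum_ic_i\Xi_i,\qquad c_i\ge0,\quad\Xi_i\in\mathcal N-\mathcal N,\quad\sum_ic_i\|\Xi_i\|_P^q\le Z. \tag{15}
$$

The total variation norm of $\Xi_i$ is at most $\min(2,\|\Xi_i\|_P)$, so that of $T-P$ is at most $2Z$.

**Lemma 6.** *Let $\beta=\min(e-e^*,1)$. Let $\mathcal N$ be the convex set of cell laws within squared Hellinger distance $H^{d+\beta}$ of some member of $\mathcal N_0$. If $\varepsilon$ is small enough, there is a $q<2/d$ such that $(T_0,P_0)$ has $q$-size at most $H^{\beta/(2d)}$ relative to $\mathcal N$ for large $n$.*

**Proof.** Fix $j_0$ with $ej_0\ge d+2$. The odd moments of $g$ vanish. For even $j\ge2$, averaging over $\zeta$ gives $\mathrm E(g^{\otimes j})=\sum_pM_{j,p}$, where $p=1,2,4,\dots$ and

$$
M_{j,p}=(c_1\chi)^{\otimes j}\sum\mathrm E(g_{k_1}\otimes\dots\otimes g_{k_j}).
$$

The sum is over non-zero integers with $\sum k_i=0$ and $p\le\prod|k_i|<2p$. The entry of largest modulus is determined by the others, whose product is at most $2p^{1-1/j}$ in modulus. So there are $O(p^{1-1/j+\varepsilon})$ terms.

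Before multiplication by the cut-off, these terms are orthogonal, with squared norms $\mathrm E\prod_i\langle g_{k_i},g'_{k_i}\rangle$. Put $c_{j,p}=p^{\sigma-1/j}$. Hölder's inequality, Lemma 5 and (3) give

$$
\|M_{j,p}\|_2^2\lesssim c_{j,p}^{-\theta_j}\,p^{O(\varepsilon)}. \tag{16}
$$

The tensor $M_{j,p}$ is real and symmetric. The real and imaginary parts of $\chi g_k$ belong to $C|k|^{\sigma-1}\mathcal G$, and $\mathcal G$ is convex and symmetric. By polarization, $M_{j,p}$ is therefore the $j$th moment of a signed measure on $\mathcal G$ of total variation $O(c_{j,p}p^\varepsilon)$.

Take a finitely supported signed measure on $[-1,1]$ whose $i$th moment is $\mathrm I(i=j)$ for $0\le i\le j_0$. Form its product with the preceding measure, and take the image under scalar multiplication. This gives a signed measure $\pi_{j,p}$ on $\mathcal G$, again of total variation $O(c_{j,p}p^\varepsilon)$. Its $j$th moment is $M_{j,p}$, and its other moments of orders $0,\dots,j_0$ vanish.

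Retain the pairs with $j\le j_0$ and $c_{j,p}\le1/H$. They have $p\le H^{-2}$, so there are $O(\log n)$ of them. Since $\pi_{j,p}$ has total mass zero, $\Theta_{j,p}=\int P_{g'}\,d\pi_{j,p}(g')$ belongs to $c'_{j,p}(\mathcal N_0-\mathcal N_0)$, with $c'_{j,p}\asymp c_{j,p}H^{-2\varepsilon}$. By (11) and (16),

$$
(c'_{j,p})^{d-2}\|\Theta_{j,p}\|_{P_0}^2\lesssim H^{-O(\varepsilon)}\big(A^jc_{j,p}^{\,je_j}+H^{-d}A^{j_0}\big)\lesssim H^{2\beta-O(\varepsilon)}. \tag{17}
$$

Let $\Theta=T_0-P_0-\sum\Theta_{j,p}$. In (11) for $\Theta$, the terms of order at most $j_0$ involve only the pairs not retained. Summing the geometric series from (16),

$$
\|\Theta\|_{P_0}^2\lesssim H^{-O(\varepsilon)}\Big(\max_{j\le j_0}A^jH^{\theta_j}+H^{-2}A^{j_0}\Big)\lesssim H^{d-2+2\beta-O(\varepsilon)}. \tag{18}
$$

With $M=H^{-1-3\varepsilon}$, we can write $\sum\Theta_{j,p}=M(N^+-N^-)$ for some $N^\pm\in\mathcal N_0$. Then $\Theta=(2M+2)(\tilde N^+-\tilde N^-)$, where

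$$
\tilde N^+=\frac{P_0}2+\frac{T_0+MN^-}{2M+2},\qquad\tilde N^-=\frac{P_0}2+\frac{P_0+MN^+}{2M+2}\in\mathcal N_0 .
$$

Since $\tilde N^-\ge P_0/2$, (18) bounds the $\chi^2$ divergence of $\tilde N^+$ from $\tilde N^-$ by $H^{d+\beta}$, for small $\varepsilon$ and large $n$. Thus $\tilde N^+\in\mathcal N$. Also, (17) holds for $\Theta$ with the coefficient $2M+2$.

We have written $T_0-P_0$ as a sum of $O(\log n)$ terms $c_i\Xi_i$, with $\Xi_i\in\mathcal N-\mathcal N$, $c_i\le H^{-2}$ and $c_i^d\|\Xi_i\|_{P_0}^2\le H^\beta$. For $q=2t/d$ with $t<1$, it follows that $c_i\|\Xi_i\|_{P_0}^q\le H^{-2(1-t)+t\beta/d}$. Taking $t$ close to one completes the proof. ∎

The next lemma passes from a box to a larger box. It lets us place the singular sets of different cells on a single Lipschitz graph.

**Lemma 7.** *Let $0<q<q'\le2/d$. There are constants $c,C$, depending only on $q,q'$ and $\eta$, with the following property. Suppose that $(T,P)$ has $q$-size at most $Z$ relative to a convex set $\mathcal N$, and that $R\ge2$ is an integer with $R^{2d}Z\le c$. Arrange $R^d$ copies of the sample space in $R$ layers of $R^D$ copies each. Let $\mathcal N'$ be the convex hull of the product laws with factors in $\mathcal N$.*

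*Then there are $P_1\in\mathcal N$ and a mixture $T_1$ of $T$ and a member of $\mathcal N$, giving $T$ weight at least $1-2\eta$, such that $(T',P')$ has $q'$-size at most $CZ$ relative to $\mathcal N'$. Here $P'=P_1^{\otimes R^d}$, while $T'$ chooses a layer uniformly and uses the product of $T_1$ on that layer and $P_1$ elsewhere.*

**Proof.** Define $b_0$ by $(2b_0)^{q'}=1/(8R^{2d})$. The terms of (15) with $\|\Xi_i\|_P>b_0$ sum to $t(N^+-N^-)$, where $N^\pm\in\mathcal N$ and $t\le Zb_0^{-q}\le16R^{2d}Z\le\eta$.

Group the remaining terms according to $2^{-k-1}<\|\Xi_i\|_P\le2^{-k}$. By convexity, group $k$ sums to $a_k(N_k^+-N_k^-)$, where $N_k^\pm\in\mathcal N$,

$$
\|N_k^+-N_k^-\|_P\le2^{-k}\le2b_0,\qquad\sum_ka_k2^{-kq}\le2Z .
$$

Let $w_k=c_22^{-k(q'-q)}$, with $c_2$ such that $\sum_{k\ge0}w_k=\eta$. With sums over the non-empty groups, put $\Omega=1+t+\sum w_k$ and

$$
T_1=\frac{T+tN^-+\sum w_kN_k^-}{\Omega},\qquad P_1=\frac{P+tN^++\sum w_kN_k^-}{\Omega},\qquad\Upsilon_k=\frac{w_k(N_k^+-N_k^-)}{\Omega}.
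$$

Then $P_1$ and $P_1+\Upsilon_k$ belong to $\mathcal N$, and $T_1-P_1=\sum_k(a_k/w_k)\Upsilon_k$. Since $P_1\ge P/\Omega$, we have $\|\Upsilon_k\|_{P_1}\le2^{-k}$. Hence

$$
Z_1:=\sum_k\frac{a_k}{w_k}\|\Upsilon_k\|_{P_1}^{q'}\le\frac{2Z}{c_2}.
$$

For a set $I$ of copies, let $\Xi^I$ be the product measure with factors $\Xi$ on $I$ and $P_1$ elsewhere. Then

$$
T'-P'=\frac1R\sum_I(T_1-P_1)^I,
$$

summed over the non-empty sets $I$ contained in a layer.

A product of $i$ members of $\mathcal N-\mathcal N$, with $P_1$ elsewhere, belongs to $2^{i-1}(\mathcal N'-\mathcal N')$. Its norm is the product of their norms. So the sets with $|I|\ge2$ contribute at most $\sum_{i\ge2}(2R^dZ_1)^i\le Z_1$ to the $q'$-size, if $c$ is small.

For the sets with $|I|=1$, use the identity

$$
\sum_{|I|=1}\Upsilon_k^I=\big((P_1+\Upsilon_k)^{\otimes R^d}-P'\big)-\sum_{|I|\ge2}\Upsilon_k^I. \tag{19}
$$

The first term belongs to $\mathcal N'-\mathcal N'$. Its squared norm is $(1+\|\Upsilon_k\|_{P_1}^2)^{R^d}-1\le2R^d\|\Upsilon_k\|_{P_1}^2$. After multiplication by $a_k/(Rw_k)$ and summation over $k$, it contributes at most $R^{-1}(2R^d)^{q'/2}Z_1\le2Z_1$, because $q'\le2/d$.

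The choice of $b_0$ gives $\sum_{i\ge2}(2R^d\|\Upsilon_k\|_{P_1}^{q'})^i\le\|\Upsilon_k\|_{P_1}^{q'}$. So the last sum in (19) contributes at most $Z_1$. The total is at most $4Z_1$. ∎

**Lemma 8.** *There is an integer $\ell$, not depending on $\eta$, such that the following holds for large $n$. There are a box with sides at most $\delta/8$, a subset $\mathcal U_0$ of its base of measure at least $c\delta^D$, and random functions $m_0,m_1$ supported inside the box, with these properties.*

(a) *The derivatives of $m_0$ up to order $s$ are bounded by $c_0$. The same holds for $m_1$ off a closed subset $\Sigma$ of the box that lies on a 1-Lipschitz graph, and $\partial_z^im_1$ is continuous for $i<\nu$.*

(b) *For each $u\in\mathcal U_0$, with probability at least $1-(2\ell+6)\eta$, the function $\partial_z^\nu m_1(u,\cdot)$ has a jump of modulus $c_1(\delta H)^\sigma$.*

(c) *The total variation distance between the two marginal laws of the data in the box tends to zero.*

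**Proof.** Take $\ell>4d^2/\beta$ and $R=\lfloor(8(\ell+1)H)^{-1/\ell}\rfloor$, so that $R^{2d}H^{\beta/(2d)}\to0$. Measure lengths in units of $\delta H$. A box of level zero is a cell. A box of level $k$ consists of $R$ layers, each with $R^D$ boxes of level $k-1$ separated horizontally by gaps of width $R^{k-1}$. It has height $R^k$ and fits in width $(k+1)R^k$. The box of level $\ell$ has the required size. Both functions are zero in the gaps.

Start from Lemma 6 and apply Lemma 7 $\ell$ times, with exponents increasing from $q$ to $2/d$. We obtain two laws at total variation distance $O(H^{\beta/(2d)})$. Each is a finite mixture of products over at most $H^{-d}$ cells. In one law, all factors belong to the set $\mathcal N$ of Lemma 6. In the other, some cells are *active* and carry $T_0$, and the remaining factors belong to $\mathcal N$.

Replace each factor from $\mathcal N$ by a member of $\mathcal N_0$ within squared Hellinger distance $H^{d+\beta}$. This changes each product by at most $H^\beta$ in squared Hellinger distance. The new laws arise from random functions $m_0$ and $m_1$, and satisfy (c).

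Let $\Sigma$ be the union of the singular sets of the active cells. Within one cell it lies on a 1-Lipschitz graph. Take two of its points in different cells, and let $k$ be the lowest level at which they share a box. They lie in different sub-boxes of the same layer. So their vertical distance is at most $R^{k-1}$, and their horizontal distance is at least $R^{k-1}$. A 1-Lipschitz function on a subset of $\mathbb R^D$ extends to the whole space, and (a) follows.

There are $R^{D\ell}$ vertical columns of cells. Let $\mathcal U_0$ be the union of the rescaled copies of $Q^D$ in their bases. A given column contains an active cell with probability at least $(1-2\eta)^\ell$. In that cell, $\zeta\in[3\eta,1-3\eta]$ with probability $1-6\eta$, and then $\chi=1$ on the surface above $Q^D$. Lemma 4 gives (b). ∎

It remains to fix $c_0$. By Stein (1970, Chapter VI, Theorem 5′), a function in the Sobolev space $W^{s,\infty}$ of one side of a 1-Lipschitz graph extends to $\mathbb R^d$. Its norm increases by at most a factor depending only on $d$ and $s$. Choose $c_0$ so small that these extensions belong to $\mathcal H(1)$. If the box lies in $Q^d$, we may truncate the graph to take values in $Q$. Then $m_0\in\mathcal H(1)$, and $m_1$ satisfies A1 with $L=1$.

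### 5.3. Proofs of the theorems

**Proof of Theorem 2.** (i) Take $\lambda=0$, and choose $e>e^*$ with $\sigma/(2s+d-e)<a$. By (10), $n^{-a}=o(H^\sigma)$. Place the box of Lemma 8 in $Q^d$. By Markov's inequality, with probability at least $1-2(2\ell+6)\eta$, the jump in Lemma 8(b) occurs on at least half of $\mathcal U_0$. In that event $\|\Delta\|\ge cH^\sigma\ge n^{-a}$. Lemma 8(c) gives $\liminf\mathcal R_n(a)\ge1-2(2\ell+6)\eta$. Now let $\eta\to0$.

(ii) If $a<\sigma/(2s+d)$, every alternative violates (7) for large $n$, and Lemma 1 applies. Condition (4) says that $\Lambda>0$. If it fails, then $e^*=0$, and (i) rules out a larger exponent.

Suppose that $\Lambda>0$. Put $h_0=n^{-1/(2s+d)}$ and $n^{-a}=h_0^{\sigma+\varepsilon}$, where $\varepsilon>0$ is chosen below. We reject if either the local scan or a test based on $U_j$ rejects. By Lemma 1, the latter need only detect alternatives satisfying (7).

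Let $H=h_0^{1+2\varepsilon}$. Take $u_0\in Q^D$ with $|\Delta(u_0)|\ge n^{-a}/2$, put $x_0=(u_0,\tau(u_0))$, and define

$$
\Phi(x)=\frac{(\partial_z^{\nu-1}F)(x_0+Hx)}{HJ(u_0)}.
$$

Then $\partial_z\Phi(0)=1$ and $|\nabla_u\Phi(0)|\le L$. By (7) and Taylor's formula, on any fixed ball the derivatives of $\Phi$ of order $l\in[2,\gamma]$ are $O(H^{l-1}h_n^{\gamma-l}h_0^{-\sigma-\varepsilon})=o(1)$. Implicit differentiation shows that $u\mapsto(\tau(u_0+Hu)-\tau(u_0))/H$ has uniformly bounded derivatives up to order $\gamma$ on the unit ball.

Since $\Lambda>0$, we can choose $t$ with $1/\sigma<t<(d-2)/\theta$. Put

$$
\rho=h_0^{t/j},\qquad b=H\rho^{1/\gamma},\qquad h=C_4H\rho,
$$

with $C_4$ large. Let $p(u)=H\tilde p(u/H)$, where $\tilde p$ has degree $\sigma$ and no constant term. Let its coefficients, $k$ in number, be independent and uniform on $[-C_4,C_4]$.

With probability at least $c\rho^k$, all coefficients are within $\rho$ of the Taylor coefficients of the rescaled surface. If also $|z_0-\tau(u_0)|\le H\rho$, then (6) applies and gives $\Delta_w=J(u_0)(1+o(1))$. The points $u_0$ considered carry at least three quarters of $\|\Delta\|^2$. Using (5) under the hypothesis, we may therefore take in Lemma 2, with $\mathcal B=[\frac15,\frac45]^d$,

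$$
S_1\asymp H\rho^{k+1}h_0^{j(\sigma+\varepsilon)},\qquad S_0\asymp(H\rho)^{\sigma j},\qquad\omega\lesssim\big(nH^{2\nu+d}\rho^\theta\big)^{-j/2}H^{d/2}.
$$

At $\varepsilon=0$, these three expressions equal $h_0^{\sigma j}$ times $h_0$ raised to the powers

$$
1+(k+1)t/j,\qquad\sigma t,\qquad(d-\theta t)/2 .
$$

The last two exceed one, so the first is strictly the smallest for large even $j$. Fix such a $j$. The strict inequalities persist for small $\varepsilon>0$, and Lemma 2 applies.

(iii) By (3), for $j>2$ the difference $e_2-e_j$ has the sign of $\Lambda-D(\sigma j+2\sigma-1)/(\gamma j)$. This increases with $j$ and is non-negative at $j=4$ by assumption. Hence $e^*=e_2$, and substitution gives $\sigma/(2s+d-e_2)=(2\sigma-1)/(4s+d)$.

Use $U_2$ with tilted windows, $\mathcal B=[\frac15,\frac45]^d$, $h=n^{-2/(4s+d)}$ and $b=ch$. Then $S_0+\omega\lesssim h^{2\sigma}$. If $c$ is small and $|z_0-\tau(u_0)|\le h/2$, then (6) and the moments of $K_*$ give $\Delta_w=\partial_z^\nu F(u_0,z_0)+O(h^\sigma)$. Up to $O(h^\sigma)$, this is a polynomial in $z_0$ of degree less than $\sigma$, equal to $J(u_0)$ at $\tau(u_0)$. Equivalence of norms on such polynomials yields $S\ge ch\|\Delta\|^2-Ch^{2\sigma+1}$. Lemma 2 applies when $n^{-a}/h^{\sigma-1/2}\to\infty$, that is, when $a<(2\sigma-1)/(4s+d)$. ∎

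**Proof of Theorem 1.** The lower bound is Theorem 2(i), and part (i) follows from Theorem 2(ii). If $d>4\nu+5$, then $e^*>0$, so the supremum is attained. It is attained at some $j\ge4$, because $e_2=-2\nu-2$. For $a<\kappa$, apply Lemma 3 with this $j$, $\lambda=0$, $\mathcal B=[\frac15,\frac45]^d$ and $\mathcal U=\{u\in Q^D\colon|\Delta(u)|\ge n^{-a}/2\}$. ∎

**Proof of Theorem 3.** Let $a<\kappa(\lambda)$. Since $\mathcal L_n$ is non-decreasing in $a$, we may assume that $a>\lambda$. Then (9) holds for some even $j$. Put $\delta=n^{-\lambda}$ and $\delta'=t\delta/(10L)$. Partition $Q^D$ into cubes $I$ of diameter at most $\delta'$ and of order $\delta$.

For each $I$, and each $z_0$ in a grid of $Q$ of mesh $\delta'$, apply Lemma 3 to $I\times[z_0-3L\delta',z_0+3L\delta']$. Do this on $\lceil\log^2n\rceil$ disjoint subsamples and take a majority vote. With probability tending to one, all boxes in case (a) are accepted and all boxes in case (b) are rejected. On $I$, let $\hat\tau$ be the least $z_0$ whose box is rejected, or $\frac12$ if there is none.

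On this event, a rejected box is within $n^{-a}$ of the graph, so $|\hat\tau-\tau|\le5L\delta'<t\delta$ on $I$. If $\{u\in I\colon|\Delta(u)|\ge n^{-a}\}$ has measure at least $\delta^D/\log n$, some box above $I$ is in case (b). The other cubes contribute $O(1/\log n)$ to the loss. Hence $\mathcal L_n(a,\lambda)\to0$.

Now let $a>\kappa(\lambda)$. By (10), we can choose $e>e^*$ with $n^{-a}=o(\delta H)$. Take $\eta$ with $(2\ell+6)\eta\le\frac14$. Fit $\lfloor1/\delta\rfloor^D$ cubes of side $\delta/2$ in a grid inside $Q^D$. Above the same corner of each, place two boxes from Lemma 8, with bottoms at heights $\frac14$ and $\frac14+\delta/4$. Independently for each pair, choose one box at random, and use $m_1$ in it and $m_0$ in the other.

Different pairs are horizontally at least $3\delta/8$ apart, and all heights differ by at most $3\delta/8$. So the singular sets lie on one 1-Lipschitz graph, and A1 holds as before.

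For any one pair, the laws of the data under its two choices are within $o(1)$ in total variation, by Lemma 8(c). Let $u$ belong to its copy of $\mathcal U_0$. Guess the chosen box by comparing $\hat\tau(u)$ with the midpoint of the gap between the two boxes. The two error probabilities of this guess sum to at least $1-o(1)$.

Under either choice, with probability at least $\frac34$, we have $|\Delta(u)|\ge n^{-a}$ and $(u,\tau(u))$ lies inside the chosen box. A wrong guess then implies $|\hat\tau(u)-\tau(u)|>\delta/16\ge t\delta$. So $u$ is counted in the loss with probability at least $\frac14-o(1)$. The copies of $\mathcal U_0$ have total measure bounded away from zero, and integration over $u$ completes the proof. ∎
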